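# SEPARATION IMPLIES PADDING, AND A DICHOTOMY FOR THE METRIC RELAXATION OF 0-EXTENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *separation modulus* of a finite metric space is the least $\sigma\ge1$ such that, for every $\Delta$, some random partition into clusters of diameter at most $\Delta$ splits any two points at distance $t$ with probability at most $\sigma t/\Delta$. The *padding modulus* $\pi$ is defined by requiring the same of entire balls of radius $t$. Clearly $\sigma\le\pi$. We prove that $\pi=O(\sigma^2)$ in every finite metric space, and the exponent is optimal. More generally, $\pi=O(K^2/p^7)$ if, at every scale $\Delta$, pairs at distance at most $\Delta/K$ can be kept together with probability at least $p$.

We apply these theorems to the metric relaxation of the 0-extension problem. Its worst integrality ratio, over all weighted graphs and all terminal sets taken from a given finite metric space, is $\Omega(\sqrt\sigma)$ and $O(\sigma^2)$. Both bounds are attained. Thus a class of metrics closed under taking subsets has bounded ratio exactly when it has bounded separation modulus. If the class is also closed under truncating distances, then its ratio is either bounded or linear in the aspect ratio.

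**Key words.** metric space, random partition, padded decomposition, 0-extension, integrality ratio

## 1. Introduction

Let $(T,d)$ be a finite metric space, whose points are called *terminals*. Let $G=(V,E)$ be a graph with $T\subseteq V$ and nonnegative edge weights $c$. A *retraction* is a map $f:V\to T$ that fixes each terminal. The problem 0-EXTENSION asks for a retraction of least cost $\sum_{uv\in E}c(u,v)\,d(f(u),f(v))$. Karzanov's *metric relaxation* [11], denoted (MET), minimizes $\sum_{uv\in E}c(u,v)\,\delta(u,v)$ over the semimetrics $\delta$ on $V$ that agree with $d$ on $T$.

Write $\Gamma(T)$ for the least $\gamma\ge1$ such that every instance with terminal metric $(T,d)$ has a retraction costing at most $\gamma$ times the value of (MET). For a finite metric space $X$, put
$$\Gamma^*(X)=\max_{\emptyset\ne T\subseteq X}\Gamma(T).$$

Karzanov identified metrics for which $\Gamma(T)=1$. With $k=|T|$, Calinescu, Karloff, and Rabani [4] proved that $\Gamma(T)=O(\log k)$, and they used expanders to build metrics with $\Gamma(T)=\Omega(\sqrt{\log k})$. Fakcharoenphol, Harrelson, Rao, and Talwar [8] lowered the upper bound to $O(\log k/\log\log k)$. The lower bound was raised to $\Omega(\log^{2/3}k)$ by Schwartz and Tur [18], and to $\Omega(\log^{1-\varepsilon}k)$ by Chen and Zhu [6]. These bounds concern the worst metric. We ask an approximate version of Karzanov's question: which property of a metric makes the relaxation accurate?

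The known sufficient conditions involve random partitions. A partition of $X$ is *$\Delta$-bounded* if each of its clusters has diameter at most $\Delta$. It *splits* a set that meets more than one cluster. Let $B(x,t)$ be the closed ball of radius $t$ about $x$.

- The *separation modulus* $\sigma(X)$ is the least $\sigma\ge1$ such that, for every $\Delta>0$, some random $\Delta$-bounded partition splits each pair $\{x,y\}$ with probability at most $\sigma d(x,y)/\Delta$.
- The *padding modulus* $\pi(X)$ is the least $\pi\ge1$ such that, for every $\Delta>0$, some random $\Delta$-bounded partition splits each ball $B(x,t)$ with probability at most $\pi t/\Delta$.

Neither modulus increases on passing to a subset, and $\sigma\le\pi$. Lee and Naor [14, 15] showed that $\Gamma(T)=O(\pi(T))$. Archer et al. [2] obtained an $O(\sigma(T))$ guarantee, but for the stronger earthmover relaxation. The reason for the difference is that a solution of (MET) may place a vertex equally close to a huge number of terminals, all of which should then fall into one cluster. A bound for pairs appears to say nothing about this event. The two moduli really do differ: for $n$-dimensional Euclidean space, $\sigma$ is of order $\sqrt n$ [5] and $\pi$ is of order $n$ [14]. As far as we know, there was no upper bound on $\pi$ in terms of $\sigma$ alone.

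Our main theorem says that Euclidean space is the extreme case. Every finite metric space satisfies
$$\pi(X)\le 211\,\sigma(X)^2 .$$
The proof uses the *distribution* of a partition at one scale to smooth a *sample* of a partition at a larger scale. A second theorem weakens the hypothesis considerably. It is enough that, at every scale $\Delta$, each pair at distance at most $\Delta/K$ stays together with probability at least $p$, however small $p$ may be. In that case $\pi(X)=O(K^2/p^7)$.

These theorems lead to an answer to the question above. For every finite metric space $X$ we show that
$$\Omega\big(\sqrt{\sigma(X)}\big)\;\le\;\Gamma^*(X)\;\le\;O\big(\sigma(X)^2\big). \tag{1.1}$$
For a class of finite metrics closed under taking subsets, boundedness of $\Gamma$, of $\sigma$, and of $\pi$ are therefore equivalent. Bounded-degree expanders attain the lower bound in (1.1), and Euclidean nets attain the upper bound. As a by-product, the Euclidean example has ratio $\Omega(\log k/\log\log k)$ for (MET), which matches [8].

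We also obtain a dichotomy. The *aspect ratio* of a metric is its largest distance divided by its smallest positive distance. A *truncation* of $d$ is a metric $\min\{d,L\}$ with $L>0$. Metrics of aspect ratio at most $D$ have $\Gamma\le 2D$, by an easy comparison with multiway cut. Consider a class closed under subsets and truncations. We show that either this easy bound is tight on the class within a factor of 20 for every $D$, or $\Gamma$ is bounded on the entire class.

The main theorem also transfers other results from padded to separating partitions. For example, Krauthgamer, Lee, Mendel, and Naor [12] embed every finite metric space $X$ into Hilbert space with distortion $O(\sqrt{\pi(X)\log|X|})$. It follows that distortion $O(\sigma(X)\sqrt{\log|X|})$ is always possible.

Our characterization is a statement about (MET), and it does not characterize approximability. Indeed, Karloff, Khot, Mehta, and Rabani [10] give a constant-factor approximation for the metrics of high-girth expanders, where $\sigma$ is unbounded. We make no claims about running times.

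Several ingredients are borrowed. The rounding procedure of Section 2 is a version of the Lee–Naor argument, which works at the scale of the distance to the nearest terminal, as [4] does. Truncated exponential radii come from Bartal [3]. The use of the minimax theorem in Section 4 follows Moitra [16]. Theorem 4.1 extends to all metrics the trade-off behind the expander examples of [4] and of Naor and Rabani [17]. Turning an extension from a net into a statement about linear operators goes back to Johnson and Lindenstrauss [9].

Section 2 proves the main theorem and the upper bound in (1.1). Section 3 treats the weaker hypothesis. Section 4 contains the lower bound in (1.1), the dichotomy, and the two extremal examples. Given a feasible solution $\delta$ of (MET), we write $A_u=\min_{t\in T}\delta(u,t)$. Note that $|A_u-A_v|\le\delta(u,v)$.

## 2. An $O(\sigma^2)$ Bound on the Integrality Ratio

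The heart of this section is the following theorem.

**Theorem 2.1.** *Every finite metric space $X$ satisfies $\pi(X)\le211\,\sigma(X)^2$.*

We first derive its consequence for 0-EXTENSION and give the proof afterward. Let $\pi=\pi(T)$ and let $\delta$ be a feasible solution of (MET).

> **Rounding with Padded Partitions**
>
> Assign each $u$ with $A_u=0$ to the terminal at distance $0$ from it.
>
> Draw $\theta$ uniformly from $[0,1)$. For every other $u$, let $s_u$ be the least number of the form $2^{i+\theta}$, $i\in\mathbb Z$, that is at least $A_u$.
>
> For each value $s$ that occurs, repeat the following round independently until all $u$ with $s_u=s$ are assigned.
>
> 1. Draw a partition of $T$ as in the definition of $\pi$, with $\Delta=10\pi s$.
> 2. Replace each cluster $C$ by its *core* $\{t\in C: B(t,5s)\subseteq C\}$, and choose one terminal in each nonempty core.
> 3. Draw $\alpha$ uniformly from $[s,2s]$.
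> 4. If an unassigned $u$ with $s_u=s$ is within $\delta$-distance $\alpha$ of a core, assign it to the chosen terminal of that core.

**Claim 2.2.** *With probability one the procedure defines a retraction $f$, and $\delta(u,f(u))\le24\pi A_u$ for all $u$.*

*Proof.* Distinct cores are more than $5s$ apart, so no vertex is within $\alpha$ of two of them. In each round the terminal nearest to $u$ lies in a core with probability at least $1/2$. When it does, $u$ is assigned, because $A_u\le s\le\alpha$. Finally, $\delta(u,f(u))\le2s_u+10\pi s_u$ and $s_u<2A_u$. ■

**Lemma 2.3.** *For all $u,v\in V$, $E[d(f(u),f(v))]\le300\pi\,\delta(u,v)$. Hence $\Gamma(T)\le300\,\pi(T)$.*

*Proof.* Write $\delta=\delta(u,v)$ and assume $A_u\le A_v$. By Claim 2.2,
$$d(f(u),f(v))\le\delta+24\pi(2A_u+\delta)\le73\pi\max\{A_u,\delta\}.$$
This suffices when $A_u\le\delta$. When $\delta<A_u$, it is enough to show that $\Pr[f(u)\ne f(v)]\le4\delta/A_u$.

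The probability that $s_u\ne s_v$ is at most $\log_2(A_v/A_u)\le2\delta/A_u$. Now fix a $\theta$ for which $s_u=s_v=s$. Say that a round *reaches* a vertex if the vertex is within $\alpha$ of a core. A round reaches at least one of $u,v$ with probability at least $1/2$, and it reaches exactly one with probability at most $\delta/s$. If it reaches both, it does so from the same core, since $4s+\delta<5s$. By considering the first round that reaches either vertex, we see that $f(u)\neq f(v)$ with probability at most $2\delta/s\le2\delta/A_u$. ■

Theorem 2.1 and Lemma 2.3 together give the upper bound in (1.1).

**Theorem 2.4.** *Every finite metric space $X$ satisfies $\Gamma^*(X)=O(\sigma(X)^2)$.* ■

We turn to Theorem 2.1. An *$(r,R,q)$-packing* of $X$ is a random family of subsets of $X$, again called cores, with three properties:

- Each core has diameter at most $R$.
- Distinct cores are at distance at least $r$.
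- Each point of $X$ belongs to a core with probability at least $q$.

**Claim 2.5.** *If $X$ has an $(r,R,q)$-packing with $r,q>0$, then it has a random $(R+r)$-bounded partition that splits each ball $B(x,t)$ with probability at most $8\ln(2/q)\,t/r$.*

*Proof.* Put $\lambda=2\ln(2/q)/r$, so that $e^{-\lambda r/2}=q/2$. We proceed in independent rounds. In each round, draw a packing, and independently draw $\alpha\in[0,r/2)$ with density $\lambda e^{-\lambda\alpha}/(1-q/2)$. The closed $\alpha$-neighborhoods of the cores are disjoint and have diameter at most $R+r$. The still unclustered points of each neighborhood form a new cluster. With probability one every point is eventually clustered.

Fix $B=B(x,t)$. Say that a round *touches* $B$ if one of its neighborhoods meets $B$. Let $p_0$ be the probability of this event, so that $p_0\ge q$. Call the round *bad* if it touches $B$ but none of its neighborhoods contains $B$.

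Condition on the cores, and let $h$ be the distance from $B$ to their union. The round touches $B$ exactly when $\alpha\ge h$, and it can be bad only when $h\le\alpha<h+2t$. The latter is impossible if $h\ge r/2$. Otherwise its probability is at most
$$\frac{2t\lambda e^{-\lambda h}}{1-q/2}=2t\lambda\left(\Pr[\alpha\ge h]+\frac{q/2}{1-q/2}\right)\le2t\lambda\big(\Pr[\alpha\ge h]+q\big).$$
Averaging over the cores, a round is bad with probability at most $2t\lambda(p_0+q)\le4t\lambda p_0$. The ball is split only if the first round that touches it is bad, and this has probability at most $4t\lambda$. ■

*Proof of Theorem 2.1.* Let $\sigma=\sigma(X)$ and $r>0$. We construct an $(r,18\sigma^2r,1/2)$-packing.

Fix an ordering of $X$, and call the first point of a cluster its *center*. Take a random partition as in the definition of $\sigma$, with $\Delta=3\sigma r$. Let $m_x$ be the probability distribution of the center of the cluster that contains $x$. Then $m_x$ is supported on $B(x,3\sigma r)$. Two points in the same cluster have the same center, so
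$$|m_x(S)-m_y(S)|\le\frac{d(x,y)}{3r}\qquad\text{for all }x,y\in X\text{ and all }S\subseteq X. \tag{2.1}$$
The measures $m_x$ are not random. Thus (2.1) holds for all pairs simultaneously, which is what allows us to avoid a union bound.

Now draw a partition $P$ as in the definition of $\sigma$, with $\Delta=18\sigma^2r$. Write $P(x)$ for the cluster of $x$. Define the core of a cluster $C$ to be
$$\{x\in C:\ m_x(C)\ge2/3\}.$$
Suppose that $x$ is in the core of $C$ and $y$ is in the core of another cluster. Then $m_x(C)\ge2/3$ and $m_y(C)\le1/3$, so (2.1) gives $d(x,y)\ge r$. Moreover, for every $x$,
$$E\big[m_x(X\setminus P(x))\big]=\sum_z m_x(z)\Pr[P(z)\ne P(x)]\le\frac{\sigma\cdot3\sigma r}{18\sigma^2r}=\frac16 .$$
By Markov's inequality, $x$ lies in a core with probability at least $1/2$. This is the required packing.

Given $\Delta$, apply Claim 2.5 with $r=\Delta/(18\sigma^2+1)$. We get $\pi(X)\le8\ln4\cdot(18\sigma^2+1)\le211\sigma^2$. ■

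## 3. Padding from Any Constant Collision Probability

Let $K\ge1$ and $0<p\le1$. We say that $X$ has *$(K,p)$-collisions* if, for every $r>0$, some random $Kr$-bounded partition keeps each pair at distance at most $r$ together with probability at least $p$. Very close pairs are not required to fare any better than other pairs, and every pair may be split most of the time.

**Theorem 3.1.** *If a finite metric space $X$ has $(K,p)$-collisions, then $\pi(X)=O(K^2/p^7)$.*

For small $p$, no cluster need hold a majority of $m_x$. We therefore give each point a short list of clusters, in such a way that the lists of nearby points intersect. We then group the points according to minimum transversals of these lists. A *transversal* of a family of sets is a set that meets each of them, and a *minimum* transversal is one of least cardinality.

Fix $r>0$, and put
$$\ell=\left\lceil\frac{\ln(4/p)}{p}\right\rceil,\qquad b=\left\lceil\ell\left(1+\frac{2\ell}{p}\right)\right\rceil,\qquad\rho=\frac{r}{4b+1}.$$
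Define $m_x$ as in Section 2, using the $Kr$-bounded partition provided by the hypothesis. Then $m_x$ is supported on $B(x,Kr)$. If $d(x,y)\le r$, the centers for $x$ and $y$ coincide with probability at least $p$. Consequently
$$m_y(S)\ge p-m_x(X\setminus S)\qquad\text{for all }S\subseteq X. \tag{3.1}$$

Next apply the hypothesis with $Kr$ in place of $r$, and draw $\ell$ independent $K^2r$-bounded partitions $P_1,\dots,P_\ell$. The *list* $S_y$ of a point $y$ consists of those clusters $C$ of these partitions for which $y\in C$ or $m_y(C)\ge p/(2\ell)$. We have $1\le|S_y|\le b$, and every cluster in $S_y$ meets $B(y,Kr)$. Call $x$ *good* if
$$m_x\Big(X\setminus\bigcup_iP_i(x)\Big)\le p/2 .$$

**Claim 3.2.** *Each point is good with probability at least $1/2$. If $x$ is good and $d(x,y)\le r$, then $S_x\cap S_y\ne\emptyset$.*

*Proof.* A point in the support of $m_x$ lies outside $\bigcup_iP_i(x)$ with probability at most $(1-p)^\ell\le p/4$. Markov's inequality gives the first assertion. For the second, (3.1) yields $m_y(\bigcup_iP_i(x))\ge p/2$. Hence some $P_i(x)$ belongs to $S_y$, and it belongs to $S_x$ by definition. ■

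For $x\in X$ and $0\le j\le4b+1$, let
$$\mathcal F_j(x)=\{S_y:\ d(x,y)\le j\rho\},$$
and let $\tau_j(x)$ be the size of a minimum transversal of $\mathcal F_j(x)$. The packing is built as follows.

> **Grouping by Transversals**
>
> Draw $j$ uniformly from $\{1,\dots,4b\}$.
>
> Call $x$ *stable* if it is good and $\tau_{j-1}(x)=\tau_{j+1}(x)$.
>
> For each stable $x$, fix a minimum transversal $H_x$ of $\mathcal F_{j+1}(x)$.
>
> Draw a uniformly random ordering of all sets of clusters.
>
> *Keep* a stable point $x$ if $H_x$ comes first among the minimum transversals of $\mathcal F_j(x)$.
>
> Put two kept points $x,y$ in the same core exactly when $H_x=H_y$.

**Claim 3.3.** *If $x$ is stable and $d(x,y)\le\rho$, then $H_x$ is a minimum transversal of $\mathcal F_j(y)$. In particular this holds for $y=x$.*

*Proof.* We have $\mathcal F_{j-1}(x)\subseteq\mathcal F_j(y)\subseteq\mathcal F_{j+1}(x)$. The second inclusion shows that $H_x$ is a transversal of $\mathcal F_j(y)$. The first shows that $\tau_j(y)\ge\tau_{j-1}(x)=|H_x|$. ■

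**Lemma 3.4.** *The cores form a $(\rho,\,5K^2r,\,b^{-b}/4)$-packing.*

*Proof.* Let $x$ and $y$ be kept points with $d(x,y)\le\rho$. By Claim 3.3, each of $H_x,H_y$ is a minimum transversal of both $\mathcal F_j(x)$ and $\mathcal F_j(y)$. Neither can precede the other in the ordering, so they are equal. Distinct cores are therefore more than $\rho$ apart.

Next let $x$ and $y$ be in the same core, and choose a cluster $C\in H_x=H_y$. Since $H_x$ is minimum, $C$ belongs to the list of some point of $B(x,r)$. Hence $C$ meets $B(x,(K+1)r)$, and the same holds for $y$. It follows that $d(x,y)\le K^2r+2(K+1)r\le5K^2r$.

It remains to bound the probability that $x$ is kept. Fix partitions $P_i$ for which $x$ is good. By Claim 3.2, $S_x$ is a transversal of $\mathcal F_{4b+1}(x)$, so
$$1\le\tau_0(x)\le\tau_1(x)\le\dots\le\tau_{4b+1}(x)\le b .$$
This sequence increases fewer than $b$ times, and each increase rules out at most two values of $j$. So $x$ is stable with probability at least $1/2$.

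Fix such a $j$. A family of sets of size at most $b$ whose minimum transversals have size $\tau$ has at most $b^\tau$ of them. This is a standard branching argument, as in Erdős and Lovász [7]: every minimum transversal can be built in $\tau$ steps, each of which adds an element of the first set not yet met. Hence $H_x$ comes first with probability at least $b^{-b}$. Together with Claim 3.2, this shows that $x$ is kept with probability at least $b^{-b}/4$. ■

*Proof of Theorem 3.1.* Given $\Delta$, choose $r$ so that $5K^2r+\rho=\Delta$. Lemma 3.4 and Claim 2.5 give
$$\pi(X)\le8\ln(8b^b)\big(5K^2(4b+1)+1\big)=O(K^2b^2\log b).$$
Since $b=O(p^{-3}\ln^2(4/p))$, this is $O(K^2/p^7)$. ■

## 4. Lower Bounds on the Integrality Ratio

In this section we pass in the opposite direction, from a bound on the integrality ratio to a random partition.

**Theorem 4.1.** *Every finite metric space $X$ satisfies $\sigma(X)\le40\,\Gamma^*(X)^2$.*

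We use a standard reformulation of the ratio.

**Lemma 4.2.** *Suppose that $\Gamma(T)\le\gamma$, and let $\delta$ be a semimetric on a finite set $V\supseteq T$ that agrees with $d$ on $T$. Then there is a random retraction $f$ with $E[d(f(u),f(v))]\le\gamma\,\delta(u,v)$ for all $u,v\in V$.*

*Proof.* Consider the finite zero-sum game in which one player names a pair $u,v$, the other names a retraction $f$, and the payoff is $d(f(u),f(v))-\gamma\delta(u,v)$. A mixed strategy of the first player is a choice of edge weights. By the definition of $\Gamma$, it has a response with expected payoff at most zero. The minimax theorem completes the proof. ■

Let $T$ be a maximal subset of $X$ whose points are at mutual distance at least $s$, and suppose that $\Gamma(T)\le\gamma$. Apply Lemma 4.2 with $V=X$ and $\delta=d$. Distinct terminals are at least $s$ apart, and each point is within $s$ of a terminal, which $f$ fixes. Therefore
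$$\Pr[f(x)\ne f(y)]\le\frac{\gamma\,d(x,y)}{s},\qquad E[d(x,f(x))]\le s+\gamma s\le2\gamma s. \tag{4.1}$$

*Proof of Theorem 4.1.* Let $\gamma=\Gamma^*(X)$. Given $\Delta$, put $s=\Delta/(16\gamma)$. In each of a sequence of independent rounds, draw $f$ as in (4.1) and draw $\alpha$ uniformly from $[\Delta/4,\Delta/2]$. The round *reaches* $x$ if $d(x,f(x))\le\alpha$. By Markov's inequality this has probability at least $1/2$. The points reached for the first time are grouped into clusters according to their images under $f$. The resulting partition is $\Delta$-bounded.

Consider the first round that reaches $x$ or $y$. The pair is split only if, in that round, either $f(x)\ne f(y)$, or $\alpha$ lies between $d(x,f(x))$ and $d(y,f(x))$. In any one round this has probability at most
$$\frac{(16\gamma^2+4)\,d(x,y)}{\Delta}\le\frac{20\gamma^2d(x,y)}{\Delta}.$$
Dividing by $1/2$ gives the theorem. ■

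For $D\ge1$, let $\Gamma_D(X)$ be the supremum of $\Gamma$ over all metrics $(T,\min\{d,L\})$ with $T\subseteq X$, $L>0$, and aspect ratio at most $D$. One-point spaces are included.

We always have $\Gamma_D(X)\le2D$. Indeed, if $s$ is the least distance between terminals and $\delta$ is feasible for (MET), then $\min\{\delta/s,1\}$ is feasible for the uniform terminal metric. That metric has ratio at most 2 (see [4, Section 1]), and each unit of cut weight costs at most $Ds$. The next theorem shows that beating this bound by a factor of 20, for a single value of $D$, removes the dependence on the aspect ratio altogether.

**Theorem 4.3.** *Let $X$ be a finite metric space with $\Gamma_D(X)\le D/10$ for some $D$. Then $\pi(X)=O(D^4)$, and every truncation of every nonempty subset of $X$ has $\Gamma=O(D^4)$.*

*Consequently, for a class of finite metrics closed under subsets and truncations, either $\Gamma$ is bounded on the class, or for every $D\geq1$ its supremum over the members of aspect ratio at most $D$ lies between $D/10$ and $2D$.*

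*Proof.* Given $r>0$, let $s=Dr$ and $d'=\min\{d,Ds\}$. A maximal $s$-separated subset of $(X,d')$ has aspect ratio at most $D$. So (4.1) holds for $d'$ with $\gamma=D/10$.

Make $x$ a singleton cluster if $d(x,f(x))\ge Ds$. By (4.1) this has probability at most $1/5$. Group the other points according to their images under $f$. The partition is $2D^2r$-bounded with respect to $d$. If $d(x,y)\le r$, then $f(x)\ne f(y)$ with probability at most $1/10$, so the pair stays together with probability at least $1-1/10-2/5=1/2$. Thus $X$ has $(2D^2,1/2)$-collisions, and Theorem 3.1 gives $\pi(X)=O(D^4)$.

Truncation at $L$ does not increase $\pi$. For $\Delta\ge L$, use a single cluster. For $\Delta<L$, use the original partition: balls of radius $t<L$ are unchanged, and for $t\ge L$ the required bound exceeds 1. Lemma 2.3 now gives the bound on $\Gamma$. The statement about classes follows by applying this to each member. ■

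We conclude by showing that neither exponent in (1.1) can be improved. We begin with the upper bound. Below, $|\cdot|$ denotes the Euclidean norm.

**Theorem 4.4.** *Let $T$ be a maximal $1$-separated subset of the Euclidean ball of radius $n$ in $\mathbb R^n$. Then $\Gamma(T)\ge n/92$.*

Finite subsets of Euclidean $\mathbb R^n$ have $\sigma=O(\sqrt n)$ [5], so here $\Gamma(T)=\Omega(\sigma(T)^2)$. By Lemma 2.3, the exponent in Theorem 2.1 is optimal as well. Comparing volumes gives $k\le(2n+1)^n$, so the ratio is also $\Omega(\log k/\log\log k)$.

The proof takes a limit of instances, and it does not give an explicit bound on the number of nonterminals. It uses the following published facts.

- **(F1)** *Grothendieck's inequality*, whose constant is less than 2 [13]. For any real matrix $(a_{ij})$ and unit vectors $x_i,u_j$ in a Euclidean space,
$$\sum_{i,j}a_{ij}\langle x_i,u_j\rangle\le2\max_{v_j=\pm1}\sum_i\Big|\sum_ja_{ij}v_j\Big|.$$
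- **(F2)** [1, Section 3.1] Let $\Omega\subseteq\mathbb R^M$ be open. A uniformly bounded sequence of functions on $\Omega$ whose total variations are bounded on each compact subset has a subsequence converging in $L^1_{\rm loc}$. The total variation of each distributional derivative $D_vf$ is lower semicontinuous under distributional convergence.
- **(F3)** [1, Section 4.4] If $f:\Omega\to\mathbb R^n$ has bounded variation and finitely many values, then its derivative consists only of jumps across hypersurfaces. In particular, there are a finite measure $\mu$ and unit vector fields $a:\Omega\to\mathbb R^n$ and $\nu:\Omega\to\mathbb R^M$ such that $D_vf=a\,\langle\nu,v\rangle\,\mu$ for all $v\in\mathbb R^M$.

*Proof of Theorem 4.4.* Let $u_1,\dots,u_M$ be unit vectors in $\mathbb R^n$ that begin with the standard basis $e_1,\dots,e_n$ and include the directions of all differences of distinct terminals. Define $U:\mathbb R^n\to\mathbb R^M$ by $(Ux)_j=\langle u_j,x\rangle$. Then $\|Ux\|_\infty\le|x|$, with equality when $x$ is a difference of terminals.

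We first note that there is a probability distribution $(q_v)$ on $\{-1,1\}^M$ such that
$$\Big|\sum_j\nu_ju_j\Big|\le2\sum_vq_v\,|\langle\nu,v\rangle|\qquad\text{for all }\nu\in\mathbb R^M. \tag{4.2}$$
To see this, take finitely many vectors $\nu$ with nonnegative weights, and apply (F1) to the matrix whose rows are the weighted vectors. The weighted sum of the inequalities (4.2) then holds for some distribution concentrated on a single $v$. By the minimax theorem, one distribution satisfies (4.2) for all vectors in the finite set. Compactness of the simplex extends this to all $\nu$.

Every $z\in\mathbb R^M$ can be written uniquely as $z=Ux+w$, where the first $n$ coordinates of $w$ vanish. We regard $x$ and $w$ as functions of $z$. Let
$$\Omega=\{z:\ |x|<n,\ \|w\|_\infty<1\}.$$
For $\varepsilon>0$, form an instance whose nonterminals are the $N$ points of $\Omega\cap\varepsilon\mathbb Z^M$. Each nonterminal $z$ contributes the following edges, whenever the other endpoint exists. Weights of parallel edges are added.

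- An edge of weight $q_v/(\varepsilon N)$ to $z+\varepsilon v$, for each $v\in\{-1,1\}^M$.
- An edge of weight $1/(\varepsilon MN)$ to the next lattice point in each of the $M$ coordinate directions.
- An edge of weight $1/N$ to one terminal within Euclidean distance 1 of $x$.

Place each terminal $t$ at $Ut$, and let $\delta$ be the $\ell_\infty$ distance. This is feasible for (MET) and has value at most $1+1+2=4$. With $\gamma=\Gamma(T)$, there is therefore a retraction $f_\varepsilon$ of cost at most $4\gamma$.

Extend $f_\varepsilon$ to be constant on each cube $z+[0,\varepsilon)^M$, and give it a fixed terminal value on the rest of $\Omega$. As $\varepsilon\to0$, these cubes eventually cover any compact subset of $\Omega$, and $\varepsilon^MN\to\operatorname{vol}\Omega$. The edges of the second kind bound the variation of $f_\varepsilon$ on any such subset, independently of the subset and of small $\varepsilon$. By (F2), a subsequence converges to a function $f$ of bounded variation on $\Omega$. The set $T$ does not depend on $\varepsilon$, so $f$ takes its values in $T$ and (F3) applies.

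The quotients $(f_\varepsilon(z+\varepsilon v)-f_\varepsilon(z))/\varepsilon$ converge to $D_vf$ as distributions. Hence the edges of the first and third kinds give, respectively,
$$\sum_vq_v\int_\Omega|\langle\nu,v\rangle|\,d\mu\le4\gamma\operatorname{vol}\Omega,\qquad\int_\Omega|f-x|\,dz\le(4\gamma+1)\operatorname{vol}\Omega. \tag{4.3}$$

Choose a smooth function $\chi_1(x)$ with values in $[0,1]$, compactly supported in $|x|<n$, equal to 1 for $|x|\le n-1/2$, and satisfying $|\nabla\chi_1|\le3$. Its mean over the ball is at least $(1-\frac1{2n})^n\ge1/2$. Choose a smooth function $\chi_2(w)$ with values in $[0,1]$, compactly supported in $\|w\|_\infty<1$, whose mean there is at least $1/2$. Then $\chi=\chi_1\chi_2$ has mean at least $1/4$ on $\Omega$.

Let $f_1,\dots,f_n$ be the coordinates of $f$. We estimate in two ways the quantity
$$I=\sum_{i=1}^n\int_\Omega\chi\;d\big(D_{Ue_i}f_i\big).$$
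By (F3), (4.2), and (4.3),
$$I=\int_\Omega\chi\,\Big\langle a,\sum_j\nu_ju_j\Big\rangle\,d\mu\le8\gamma\operatorname{vol}\Omega .$$
On the other hand, a step of $Ue_i$ changes $x$ by $e_i$ and leaves $w$ fixed. Integration by parts and (4.3) give
$$I=-\int_\Omega\chi_2\langle\nabla\chi_1,f\rangle\,dz=n\int_\Omega\chi\,dz-\int_\Omega\chi_2\langle\nabla\chi_1,f-x\rangle\,dz\ge\Big(\frac n4-15\gamma\Big)\operatorname{vol}\Omega .$$
Thus $n/4\le23\gamma$. ■

The lower bound in (1.1) is attained by expanders. The proof combines the random-order rounding of [4, Section 2] with the distance cutoff of [4, Theorem 4.3].

**Theorem 4.5.** *Let $X$ be the path metric of an $N$-vertex cubic graph whose edge expansion is at least a fixed positive constant. Then $\sigma(X)=\Omega(\log N)$ and $\Gamma^*(X)=O(\sqrt{\log N})$.*

*Proof.* For large $N$, a set of diameter at most $\frac12\log_2N$ has at most $N/2$ points. A partition into such sets cuts a constant fraction of the edges, so $\sigma(X)=\Omega(\log N)$.

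Let $\rho$ be the square root of the diameter, so that $1\le\rho=O(\sqrt{\log N})$. Given $T\subseteq X$ and a feasible solution $\delta$, draw independent uniform values $\beta\in(0,1/4)$, $\beta'\in(\rho,2\rho)$, and $\alpha\in(2\rho,3\rho)$. Also draw a uniformly random ordering of $T$. Define $f(u)$ as follows.

- If $A_u\le\beta$, take the nearest terminal.
- If $\beta<A_u\le\beta'$, take the first terminal within distance $\alpha$ of $u$.
- If $A_u>\beta'$, take a fixed terminal $t_0$.

Fix $u,v$ and write $\delta=\delta(u,v)$. Exactly one of $A_u,A_v$ exceeds $\beta'$ with probability at most $\delta/\rho$. This event contributes at most $\rho\delta$ to $E[d(f(u),f(v))]$. If both exceed $\beta'$, the distance is zero. If neither does, it is at most $\delta+6\rho$. So it suffices to prove that
$$\Pr[A_u,A_v\le\beta'\text{ and }f(u)\ne f(v)]=O(\delta).$$

We may assume that $\delta<1/2$. If both $A_u$ and $A_v$ are at most $\beta$, then $f(u)=f(v)$, because distinct terminals are at distance at least 1. Exactly one of them is at most $\beta$ with probability at most $4\delta$.

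In the remaining case both vertices use the ordering. Consider the terminals within $3\rho$ of $u$ or $v$. They form a set of diameter at most $6\rho+1$, so their number $m$ is $2^{O(\rho)}$. Index them by increasing distance from $\{u,v\}$. If $f(u)\ne f(v)$, then for some $j$ the $j$th of these terminals is within $\alpha$ of exactly one of the two vertices, and it comes before the $j-1$ nearer ones in the random ordering. The probability of this is at most $\sum_{j\le m}\delta/(\rho j)=O(\delta)$. ■

Theorems 2.1 and 4.1 and Lemma 2.3 place $\Gamma^*(X)$ between $\Omega(\pi(X)^{1/4})$ and $O(\pi(X))$. We do not know whether the exponent $1/4$ can be raised to $1/2$.
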